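# An $O(\sqrt{k})$-approximation algorithm for $k$-level facility location with client-specific routes, and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-level uncapacitated facility location problem, all clients pass through the $k$ levels in the same order. We ask what happens when each client has its own *route*, a sequence of distinct levels that it must visit in the given order. Facilities have fixed costs and no capacities, and distances are symmetric and obey the triangle inequality. The objective is the total of the fixed costs and the lengths of the clients' paths.

Assuming $\mathcal P\neq\mathcal{NP}$, we show that the best possible performance guarantee, which is at most 3 for a common route, becomes $\Theta(\sqrt k)$. We give a deterministic $O(\sqrt k)$-approximation algorithm based on the path relaxation. For every sufficiently large $k$, the problem is $\mathcal{NP}$-hard to approximate within $\Omega(\sqrt k)$, even if every route contains all $k$ levels. If the order is common and clients may only skip levels, it is $\mathcal{NP}$-hard to approximate within $\Omega(\sqrt{k/\log k})$. Both lower bounds hold unconditionally for the duality gap of the relaxation.

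## 1 Introduction

The $k$-level uncapacitated facility location problem resembles a flow shop: there are $k$ kinds of facilities, and every client uses one of each kind, in one fixed order. Many systems are closer to a job shop. Different products need the same processing steps in different orders, or need only some of them. Likewise, different traffic classes in a network traverse different chains of network functions. We study the location problem that results when each client specifies its own sequence of distinct levels. Distances are metric throughout. By a $\rho$-approximation algorithm we mean one that runs in polynomial time and whose output never costs more than $\rho$ times the optimum.

For one level, Shmoys, Tardos, & Aardal [18] obtained the first constant guarantee. The hardness threshold $1.463\ldots$ of Guha & Khuller [10] has recently been attained by Hajiaghayi, Mahdian, & Mirrokni [11], building on [14]. For $k$ levels in a common order, Aardal, Chudak, & Shmoys [1] gave a 3-approximation algorithm. Byrka & Rybicki [6] and Byrka, Li, & Rybicki [5] improved this for fixed $k$, with guarantees that tend to 3, and Krishnaswamy & Sviridenko [12] proved a hardness bound of 1.61.

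The guarantee in [1] is independent of $k$ because a client can travel once to a nearby client and then borrow that client's entire path. This step needs the common route. A client with another order may have to cross the borrowed path $k$ times. Two remedies are immediate: treating the levels separately gives a guarantee of $O(k)$, and treating $q$ different routes separately gives $3q$. We know of no earlier work that improves on $O(k)$ as a function of $k$. In the related models of Shmoys, Swamy, & Levi [17], Ravi & Sinha [15], and Cohen, Lewin-Eytan, Naor, & Raz [8], clients request different services but do not pay for travel from one facility to the next. Tomassilli, Giroire, Huin, & Pérennes [19] place ordered chains of functions, but minimize only the deployment cost.

We give an $O(\sqrt k)$-approximation algorithm for arbitrary routes. Unless $\mathcal P=\mathcal{NP}$, this is best possible up to a constant factor, even when every route is a permutation of the $k$ levels. Merely allowing clients to skip levels of a common order already gives a hardness bound of $\Omega(\sqrt{k/\log k})$.

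The algorithm cuts each route into about $\sqrt k$ short segments and serves each segment inside one small ball. The main difficulty is to show that the facilities this requires are affordable. We do so by a peeling argument, which is related to the low-degree peeling of Barenboim & Elkin [4] and to proportional allocation [2]. The lower bound starts from the multi-prover system that Chuzhoy & Naor [7] devised for metric labeling, and encodes its many variables by random sets of about $\sqrt k$ levels.

## 2 The $k$-level problem with client-specific routes

Let $D$ be the set of clients, and let the set $F$ of facilities be partitioned into nonempty levels $F^1,\dots,F^k$. Facility $i$ has fixed cost $f_i\ge 0$. The distances $c_{ij}$ on $F\cup D$ are nonnegative and symmetric, and obey the triangle inequality. Adding unused levels if necessary, we assume that $k\ge3$. We write $[n]=\{1,\dots,n\}$.

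The *route* of client $j$ is a nonempty sequence $(l_1,\dots,l_n)$ of distinct levels. A *path* for $j$ is a sequence $p=(i_1,\dots,i_n)$ with $i_t\in F^{l_t}$, and its cost is $c_{pj}=c_{j,i_1}+c_{i_1,i_2}+\dots+c_{i_{n-1},i_n}$. Let $P_j$ be the set of paths for $j$. We must open some facilities and give each client a path of open facilities, minimizing the fixed costs plus the path costs. When all routes equal $(k,\dots,1)$, this is the problem of [1]. The relaxation used there carries over:

$$z_{LP}=\min\ \sum_{i\in F}f_iy_i+\sum_{j\in D}\sum_{p\in P_j}c_{pj}x_{pj}\tag{1}$$

subject to $x,y\ge0$ and

$$\sum_{p\in P_j}x_{pj}=1,\qquad\text{for each } j\in D,\tag{2}$$

$$\sum_{p\in P_j:\,p\ni i}x_{pj}\le y_i,\qquad\text{for each } j\in D,\ i\in F.\tag{3}$$

Its dual maximizes $\sum_jv_j$ subject to $v_j-\sum_{i\in p}w_{ij}\le c_{pj}$ for $p\in P_j$, $\sum_jw_{ij}\le f_i$, and $w\ge0$. As in [1], the dual can be separated by one shortest path computation per client. Hence we can compute optimal solutions $(\bar x,\bar y)$ and $(\bar v,\bar w)$ in polynomial time, with $\bar x$ of polynomial support. We say that $j$ *uses* $p$ if $\bar x_{pj}>0$. The first lemma is essentially Lemma 1 of [1].

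**Lemma 1** *We can compute numbers $r_j$, each either zero or an integer power of 2, such that $\sum_jr_j\le2z_{LP}$ and $c_{pj}\le r_j$ whenever $j$ uses $p$.*

*Proof:* If $j$ uses $p$, complementary slackness gives $c_{pj}=\bar v_j-\sum_{i\in p}\bar w_{ij}\le\bar v_j$. In particular $\bar v_j\ge0$. Round each positive $\bar v_j$ up to a power of 2, and recall that $\sum_j\bar v_j=z_{LP}$. ■

The second lemma applies the clustering of [18] to each level.

**Lemma 2** *We can compute a set $S_0\subseteq F$ of fixed cost at most $\sum_if_i\bar y_i$ such that, for each client $j$ and each level $l$ on its route, $S_0$ contains a facility of level $l$ within distance $3r_j$ of $j$.*

*Proof:* Fix $l$. For each client $j$ whose route contains $l$, let $N_j$ be the set of facilities of level $l$ on the paths that $j$ uses. These lie within $r_j$ of $j$, and $\sum_{i\in N_j}\bar y_i\ge1$ by (2) and (3). Scan these clients in nondecreasing order of $r_j$. Select $j$ if $N_j$ is disjoint from the sets of the clients selected earlier, and in that case put the cheapest facility of $N_j$ into $S_0$. By disjointness, the cost is at most $\sum_{i\in F^l}f_i\bar y_i$. Every $N_j$ meets the set $N_{j'}$ of a selected client with $r_{j'}\le r_j$, and the facility chosen for $j'$ is within $r_j+2r_{j'}$ of $j$. ■

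The set $S_0$ alone serves client $j$ at cost at most $6kr_j$, which gives the $O(k)$ guarantee mentioned above.

## 3 The algorithm

We first give a randomized algorithm and analyze it, and then remove the randomness. Let $\kappa=\lceil\sqrt k\rceil$, $\lambda=\lceil\ln k\rceil$, and $R=229$.

**Description of the algorithm.** The algorithm, which we call *Cut and Gather*, has four steps.

1. Solve (1)–(3) and open $S_0$. Clients with $r_j=0$ are served by $S_0$ at no cost, and we ignore them from now on. The *scale* of any other client is $\rho_j=2r_j/\kappa$.

2. For each client $j$, choose $p$ with probability $\bar x_{pj}$, and let $E_t$ be the expected length of $p$ between its first and its $t$th facility. Group the positions $t$ of the route by the value of $\lfloor\kappa E_t/r_j\rfloor$. This cuts the route into at most $\kappa+1$ intervals, called *segments*. Segments of different clients are regarded as distinct. Let $B_s$ be the set of levels in segment $s$.

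3. A *depot* is a pair $h=(o,\rho)$, where $o\in F$ and $\rho$ is the scale of some client. Let $i(h,l)$ be the cheapest facility of level $l$ within distance $R\rho$ of $o$, if there is one, counting the facilities of $S_0$ as free. Let $u_{hl}$ be its price. The depot is *eligible* for a segment $s$ of client $j$ if $\rho=\rho_j$, $c_{jo}\le r_j+R\rho$, and $i(h,l)$ exists for all $l\in B_s$. Solve the following linear program, which has a variable $\eta_{hl}\ge 0$ whenever $i(h,l)$ exists and a variable $\xi_{hs}\ge0$ whenever $h$ is eligible for $s$:

$$z'=\min\Big\{\sum_{h,l}u_{hl}\eta_{hl}\ :\ \sum_h\xi_{hs}\ge1\ \text{ for each } s,\quad \xi_{hs}\le\eta_{hl}\ \text{ for each } l\in B_s\Big\}.\tag{4}$$

4. For each depot $h$, independently choose $\theta_h$ uniformly from $(0,1]$, and open $i(h,l)$ for every $l$ with $\theta_h\le\lambda\eta_{hl}$. If $\theta_h\le\lambda\xi_{hs}$ for some $h$, serve segment $s$ by the facilities $i(h,l)$, $l\in B_s$, of one such depot; they are all open. Otherwise $s$ *fails*, and we serve it by the facilities of $S_0$ given by Lemma 2.

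The analysis rests on the following bound.

**Lemma 3** *The program (4) is feasible, and $z'=O(k^{1/3}\log k)\sum_if_i\bar y_i$.*

*Proof:* Let $s$ be a segment of client $j$. For each path $p$ that $j$ uses, consider the part of $p$ in the positions of $s$. If this part has length at most $\rho_j$, we call it a *piece* of $s$, of scale $\rho_j$ and weight $\bar x_{pj}$. By Step 2, the expected length of the part is at most $r_j/\kappa=\rho_j/2$. So the pieces of $s$ have total weight at least $1/2$. By (3), those containing a facility $i$ have total weight at most $\bar y_i$. If $o$ lies on a piece of $s$, then $(o,\rho_j)$ is eligible for $s$, and so (4) is feasible.

An optimal dual solution of (4) consists of nonnegative numbers $\alpha_s$ and $\beta_{hsl}$ with $\sum_s\alpha_s=z'$, $\alpha_s\le\sum_{l\in B_s}\beta_{hsl}$ for eligible $h$, and $\sum_s\beta_{hsl}\le u_{hl}$. Consequently, if $h$ is eligible for every segment in a family $\mathcal S$, then

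$$\sum_{s\in\mathcal S}\alpha_s\ \le\sum_{l\in\bigcup_{s\in\mathcal S}B_s}u_{hl}.\tag{5}$$

Discard the segments with $\alpha_s=0$, along with their pieces. We shall let each facility $i$ pay an amount $\pi_{is}\ge0$ to each segment $s$, so that

$$\sum_{i\in q}\pi_{is}\ge\alpha_s\ \text{ for each piece } q \text{ of } s,\qquad\sum_s\pi_{is}=O(k^{1/3}\log k)\,f_i\ \text{ for each } i.\tag{6}$$

This suffices. Summing the first inequality over the pieces of $s$, with their weights, gives $\alpha_s/2\le\sum_i\bar y_i\pi_{is}$, and summing over $s$ then gives the lemma.

*Classes.* For a scale $\rho$, put $f^\rho_i=0$ if $S_0$ has a facility of the same level as $i$ within distance $\rho$ of $i$, and put $f_i^\rho=f_i$ otherwise. A piece $q$ of scale $\rho$ has $\max_{i\in q}f^\rho_i>0$. Indeed, otherwise (5), applied to a depot $(o,\rho)$ with $o\in q$, would give $\alpha_s=0$ for its segment. The *class* of $q$ is the pair $(\rho,M)$, where $M$ is the integer power of $k$ with $M\le\max_{i\in q}f_i^\rho<kM$. For a facility $i$ on a piece of this class, its *budget* in the class is $b_i=f^\rho_i$ if $f_i^\rho\ge M/k$, and $b_i=0$ otherwise.

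A facility $i$ has a positive budget in only $O(\log k)$ classes. To see this, let $\rho_j$ be the smallest scale of a piece containing $i$, where $j$ is the client of that piece. By Lemmas 1 and 2, $S_0$ has a facility of the same level within $4r_j=2\kappa\rho_j$ of $i$. Hence $f^\rho_i=0$ for $\rho\ge2\kappa\rho_j$, which leaves at most $\lceil\log_22\kappa\rceil$ scales. For each of them, only two values of $M$ satisfy $M/k\le f_i<kM$.

*Payments.* Let $\gamma=2k^{1/3}$ and $T=227$. We treat each class separately, in rounds $t=0,\dots,T-1$. Let $Q_0$ be the set of all pieces of the class. In round $t$, let $d_t(i)$ be the sum of $\alpha_s$ over the segments $s$ that have a piece in $Q_t$ containing $i$. Facility $i$ pays $\gamma b_i\alpha_s/d_t(i)$ to each of these segments. We then set

$$Q_{t+1}=\Big\{q\in Q_t:\ \sum_{i\in q}\frac{b_i}{d_t(i)}<\frac1\gamma\Big\}.$$

A piece that is removed satisfies the first condition of (6). A facility pays at most $\gamma b_i\le\gamma f_i$ per round and class, which gives the second condition. It remains to prove that $Q_T=\emptyset$.

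*All pieces are removed.* Suppose that $q_0\in Q_T$ in the class $(\rho,M)$, and fix $o\in q_0$. Let $X_0=\{q_0\}$. For $n<T$, let $X_{n+1}$ consist of the pieces of $Q_{T-n-1}$ that share a facility with a piece of $X_n$. Then $X_n\subseteq X_{n+1}$. Let $\mathcal S_n$ be the set of segments with a piece in $X_n$, and define

$$L_n=\bigcup_{s\in\mathcal S_n}B_s,\qquad A_n=\sum_{s\in\mathcal S_n}\alpha_s,\qquad a_n(l)=\sum_{s\in\mathcal S_n:\,l\in B_s}\alpha_s.$$

For $l\in L_T$, let $b(l)$ be the least budget of a facility of level $l$ on a piece of $X_T$. It is either zero or at least $M/k$.

All facilities on pieces of $X_T$ lie within $(T+1)\rho=(R-1)\rho$ of $o$. Hence the depot $h=(o,\rho)$ is eligible for every segment of $\mathcal S_T$, and $u_{hl}\le f^\rho_i$ for each such facility $i$ of level $l$. Thus $u_{hl}\le kM$ and $u_{hl}\le b(l)+M/k$. By (5), for all $n\le T$,

$$A_n\le k^2M\qquad\text{and}\qquad A_n\le M+\sum_{l\in L_n}b(l).\tag{7}$$

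Now let $n<T$ and $q\in X_n$, and write $l(i)$ for the level of $i$. For $i\in q$, every piece of $Q_{T-n-1}$ that contains $i$ belongs to $X_{n+1}$, so $d_{T-n-1}(i)\le a_{n+1}(l(i))$. Since $q\in Q_{T-n}$, we get

$$\sum_{i\in q}\frac{b_i}{a_{n+1}(l(i))}<\frac1\gamma.\tag{8}$$

We draw three conclusions from (8). First, $q_0$ contains a facility of budget at least $M$, so $A_1>\gamma M\ge2M$. Second, if $l\in L_n$ and $b(l)>0$, then $a_{n+1}(l)\ge b(l)\ge M/k$. Third, choosing one piece in $X_n$ for each $s\in\mathcal S_n$, multiplying (8) by $\alpha_s$, and summing, we obtain

$$\sum_{l\in L_n}b(l)\,\frac{a_n(l)}{a_{n+1}(l)}\le\frac{A_n}\gamma.\tag{9}$$

Fix $n\ge1$ with $n+15<T$. Add the inequalities (9) with indices $n+1,\dots,n+15$, keeping only the terms with $l\in L_n$ and $b(l)>0$. For such a level, the product of the fifteen ratios is

$$\frac{a_{n+1}(l)}{a_{n+16}(l)}\ge\frac{M/k}{k^2M}=k^{-3}.$$

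By the inequality of the arithmetic and geometric means, their sum is at least $15k^{-1/5}$. Using (7) and $A_n\ge2M$, we conclude that

$$\frac{A_{n+15}}\gamma\ \ge\ k^{-1/5}\sum_{l\in L_n}b(l)\ \ge\ k^{-1/5}\,\frac{A_n}2,$$

that is, $A_{n+15}\ge k^{2/15}A_n$. Fifteen applications give $A_{226}\ge k^2A_1>k^2M$, which contradicts (7). ■

**Theorem 4** *In polynomial time,* Cut and Gather *finds a feasible solution of expected cost $O(\sqrt k)\,z_{LP}$.*

*Proof:* There are polynomially many segments and depots, and every segment is served by open facilities. By Lemmas 2 and 3, the expected fixed cost is at most

$$\sum_if_i\bar y_i+\lambda z'=O(k^{1/3}\log^2k)\,z_{LP}=O(\sqrt k)\,z_{LP}.$$

A segment $s$ fails with probability $\prod_h\max\{0,1-\lambda\xi_{hs}\}\le e^{-\lambda}\le1/k$.

By the triangle inequality, we may bound the service cost of client $j$ by letting it return to $j$ after each segment. Suppose that $s$ is served by the depot $(o,\rho_j)$. The client can go to $o$, make one round trip to each facility, and come back, at cost at most

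$$2(r_j+R\rho_j)+2R\rho_j|B_s|\le2r_j+4R\rho_j|B_s|.$$

A failed segment costs at most $6r_j|B_s|$. Since the levels of a route are distinct, the sizes $|B_s|$ sum to at most $k$. The expected service cost of $j$ is therefore at most

$$2(\kappa+1)r_j+4Rk\rho_j+6r_j=O(\sqrt k)\,r_j.$$

Summing over $j$ and applying Lemma 1 completes the proof. ■

**Derandomizing the algorithm.** The proof bounds the total cost by a deterministic quantity of order $\sqrt k\,z_{LP}$ plus a random quantity $\Phi$. Here $\Phi$ is the sum of $u_{hl}$ over the pairs with $\theta_h\le\lambda\eta_{hl}$, plus the sum of $6r_j|B_s|$ over the failed segments. The same proof shows that $\mathrm E[\Phi]=O(\sqrt k)z_{LP}$. Each $\theta_h$ matters only through its position among polynomially many breakpoints. When some of the $\theta_h$ are fixed, the conditional expectation of $\Phi$ is an explicit sum of products. So we can fix them one at a time without increasing it.

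**Theorem 5** *The $k$-level problem with client-specific routes has a deterministic $O(\sqrt k)$-approximation algorithm. The guarantee holds relative to $z_{LP}$, and the running time is polynomial even when $k$ is part of the input.*

## 4 The lower bound

The notation of this section is independent of that of Section 3. We use two known results.

A *label cover instance* consists of a biregular bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a nonempty set of allowed pairs in $\Sigma^2$ for each edge. Its *value* is the largest fraction of edges that receive an allowed pair under a map $U\cup V\to\Sigma$. For each $\delta\in(0,1/2)$, it is $\mathcal{NP}$-hard to distinguish value 1 from value at most $\delta$, with $|\Sigma|\le\delta^{-O(1)}$ (Raz [16]; see Feige [9] for the regular form).

For each $\lambda\in(0,1/2)$ there is a $d\le\lambda^{-O(1)}$ such that, on any given number of vertices, one can construct in polynomial time a $d$-regular multigraph whose nontrivial normalized eigenvalues are at most $\lambda$ in absolute value (see [3]). We call it a *$\lambda$-expander*.

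**Constraint graphs.** A *constraint graph* $H$ is a regular loopless multigraph with a finite set of labels for each vertex and a set of allowed label pairs for each edge. It is *satisfiable* if some choice of one label per vertex gives every edge an allowed pair. Let $\hat H$ be the graph on the pairs $(v,a)$, with $a$ a label of $v$, in which $(v,a)$ and $(v',a')$ are adjacent if $(a,a')$ is allowed for some edge $vv'$.

Given a list $\Lambda_v$ of labels for each vertex $v$, call an edge $vv'$ *close* if some $(v,a)$ with $a\in\Lambda_v$ and some $(v',a')$ with $a'\in\Lambda_{v'}$ are at distance at most $m$ in $\hat H$. We call $H$ *$m$-resistant* if, for all lists of size at most $m^4$, at most $1/50$ of the edges are close.

The prover system and the path argument in the next proof are adapted from Chuzhoy & Naor [7]. We also need the degree to be polynomial in $m$, and for this we use expanders in the manner of [13].

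**Lemma 6** *There is a constant $C\ge2$ such that the following hold for each $m\ge2$.*

*(a) For constraint graphs of degree at most $m^C$, it is $\mathcal{NP}$-hard to distinguish satisfiable ones from $m$-resistant ones.*

*(b) There is an $m$-resistant constraint graph of degree at most $m^C$ in which all label sets have the same size and the allowed pairs of each edge form a bijection.*

*Proof:* Let $K=m^4$, $n=200mK+1$, and $\delta=1/(200K^2n^2)$. Take a label cover instance for this $\delta$, and let $\lambda=\delta/|\Sigma|$.

We call the elements of $[n]$ *provers*. A *draw* $r$ consists of an edge $e_{st}\in E$ for each ordered pair of distinct provers. The *view* of prover $s$ is obtained from $r$ by replacing, for every $t\ne s$, the edge $e_{st}$ by its endpoint in $U$ and the edge $e_{ts}$ by its endpoint in $V$. A label of a view or of a draw assigns a symbol to each vertex coordinate and an allowed pair to each edge coordinate. For each $s$, group the draws by the view of $s$, and place a $d$-regular $\lambda$-expander on each group. Let $X_s$ be the resulting graph on the draws.

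The vertices of $H$ are the pairs $(s,r')$, where $r'$ is a draw. Such a vertex *belongs to* prover $s$, and its labels are those of the view of $s$ in $r'$. For each draw $r$, each pair $\{s,t\}$, each $X_s$-neighbor $r'$ of $r$, and each $X_t$-neighbor $r''$ of $r$, counted with multiplicity, we join $(s,r')$ to $(t,r'')$. This edge allows two labels if they are restrictions of one label of $r$. The graph is regular of degree $(n-1)d^2=m^{O(1)}$, and has polynomial size for fixed $m$. If the label cover instance has value 1, then $H$ is satisfiable.

Suppose that the value is at most $\delta$, and fix lists of size at most $K$. Choose a uniform draw $r$. For each $s$, independently choose a random $X_s$-neighbor $r_s$ of $r$, and put $v_s=(s,r_s)$. For a random pair $\{s,t\}$, the edge $v_sv_t$ is then uniform in $H$. Say that $(s,t)$ *agrees* if some listed label of $v_s$ and some listed label of $v_t$ have symbols in coordinate $(s,t)$ that form an allowed pair for $e_{st}$.

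We first show that $(s,t)$ agrees with probability at most $2\delta K^2$. Pick one random label from each list, or an arbitrary label if the list is empty, and read its coordinate $(s,t)$. By averaging, there are functions $\varphi,\psi$ from draws to $\Sigma$ with

$$\Pr[(\varphi(r_s),\psi(r_t))\text{ is allowed for }e_{st}]\ \ge\ \Pr[(s,t)\text{ agrees}]/K^2.\tag{10}$$

Given $r$, let $r'_s$ be a uniform draw in which $s$ has the same view as in $r$, and independently define $r'_t$ in the same way. For each $a\in\Sigma$, the eigenvalue bound shows that the function

$$r\mapsto\Pr[\varphi(r_s)=a\mid r]-\Pr[\varphi(r'_s)=a\mid r]$$

has root mean square at most $\lambda$. So the conditional distributions of $\varphi(r_s)$ and $\varphi(r_s')$ have expected total variation distance at most $\lambda|\Sigma|/2=\delta/2$. The same holds for $\psi$. Replacing $(r_s,r_t)$ by $(r'_s,r'_t)$ therefore changes the left side of (10) by at most $\delta$.

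Now condition on all coordinates of $r$ except $e_{st}$. The distribution of $\varphi(r'_s)$ depends only on the endpoint of $e_{st}$ in $U$, and that of $\psi(r'_t)$ only on its endpoint in $V$. This is a randomized labeling of the label cover instance, so it succeeds with probability at most $\delta$. Hence the left side of (10) is at most $2\delta$, as required. In particular, the probability that any pair agrees is at most $2\delta K^2n^2=1/100$.

Next suppose that no pair agrees. Fix a prover $o$ and a listed label $a$ of $v_o$. Let $Z$ be the set of provers $t\ne o$ for which $\hat H$ has a path $\pi_t$ of at most $m$ edges from $(v_o,a)$ to a listed label of $v_t$. We claim that $|Z|<2m$. Otherwise $\binom{|Z|}2>|Z|(m-1)$. Each path has at most $m-1$ interior vertices, so there are distinct $s,t\in Z$ such that $\pi_s$ has no vertex belonging to $t$, and $\pi_t$ has none belonging to $s$.

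Every prover other than $t$ sees the endpoint in $U$ of coordinate $(s,t)$. So this endpoint and its symbol stay constant along $\pi_s$. Likewise, the endpoint in $V$ and its symbol stay constant along $\pi_t$. Since $a$ assigns an allowed pair to $e_{st}$, the pair $(s,t)$ agrees. This contradiction proves the claim.

It follows that, when no pair agrees, $v_ov_t$ is close for at most $2mKn$ of the $n(n-1)$ ordered pairs $(o,t)$, a fraction of $1/100$. In all, at most $1/50$ of the edges are close. This proves (a).

For (b), take a prime $q$ with $4/\delta^2\le q\le8/\delta^2$. Let $U$, $V$, and $\Sigma$ be copies of $\mathbb F_q$, let $E=U\times V$, and let the edge $(x,y)$ allow $(a,b)$ if $a+b=xy$. For each nontrivial additive character $\chi$, the matrix $(\chi(xy))$ has norm $\sqrt q$. Expanding the constraint in characters therefore bounds the value by $1/q+1/\sqrt q\le\delta$. Apply the construction above to this instance. Every view has $q^{n(n-1)}$ labels, and each extends uniquely to a label of any draw with that view. So the constraints are bijections. ■

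**Description of the instances.** Let $k$ be large, and set

$$m=\lfloor\sqrt k/2\rfloor,\qquad b=m,\qquad N=4m,\qquad\varepsilon=\frac1{32(C+4)}.$$

We name $bN$ of the levels by the pairs $(u,x)\in[b]\times[N]$, and call the other levels *spare*. Let $H$ be a constraint graph with vertex set $W$ and degree $\Delta\le m^C$.

First define a graph $G$. It has a *node* $(t,v)$ for each $t\in[m]$ and $v\in W$, and $(t,v)$ is adjacent to $(t+1,v')$ whenever $vv'$ is an edge of $H$. For each $v\in W$ it also has a *hub*, which is adjacent to $(1,v)$ and to $N$ *satellites* of its own.

Obtain $\hat G$ by replacing each node $(t,v)$ by *points* $(t,v,a)$, one for each label $a$ of $v$. Join $(t,v,a)$ to $(t+1,v',a')$ if $(v,a)$ and $(v',a')$ are adjacent in $\hat H$. Join the hub of $v$ to every $(1,v,a)$ by an edge of length $m$. All other edges have length 1. The distance $c$ is the minimum of $m^2$ and the shortest path distance in $\hat G$.

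Each node $\nu$ has a *code* $g_\nu:[b]\to[N]$, to be chosen below. The $x$th satellite of each hub has the constant code $x$. Each point of a node $\nu$, and each satellite $\nu$, holds one facility of level $(u,g_\nu(u))$ for every $u\in[b]$. Each hub holds one facility of every spare level. Let $J=|W|\Delta^{m-1}$. The facilities at points cost $J/(b|W|)$ each, and the others are free. (Sufficiently small positive costs would do equally well.)

There is one client for each of the $J$ walks $v_1,\dots,v_m$ in $H$, where walks along different parallel edges are distinct. It is located at the hub of $v_1$. Let $\nu_t=(t,v_t)$. The client has *positions* $(t,u)\in[m]\times[b]$, and those with first entry $t$ form its *block* $t$. The level of position $(t,u)$ is $(u,g_{\nu_t}(u))$. A position is *fresh* if no position of an earlier block has the same level. The route of the client consists of

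1. the spare levels;
2. the levels $(u,x)$ that are not the level of any position, sorted by $x$;
3. the levels of the fresh positions, in lexicographic order of $(t,u)$.

This is a permutation of the $k$ levels. A path for the client *misses* block $t$ if it serves no fresh position of that block at a point of $\nu_t$.

**Lemma 7** *For each sufficiently large fixed $k$, the codes can be chosen in polynomial time so that at least $9/10$ of the clients have the following property: every path of cost at most $\varepsilon m^2$ misses fewer than $m/4$ blocks.*

*Proof:* Choose all values of the codes of the nodes independently and uniformly, and fix a client. Let $\ell=\lfloor\varepsilon m^2\rfloor$. An *itinerary* maps the $mb$ positions to vertices of $G$ so that some walk of at most $\ell$ steps from the client's hub visits the images in lexicographic order of the positions. Consecutive positions may have the same image.

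To specify an itinerary, we give a walk of $\ell$ steps, with pauses allowed, and the number of positions that precede each step. There are at most $3m^C$ choices per step of the walk, and $b\le m^2$. So the number of itineraries is at most

$$\big(3m^C(mb+1)\big)^\ell\le m^{(C+4)\ell}\le m^{m^2/32}.$$

A position $(t,u)$ is a *coincidence* of an itinerary if its image is a node or satellite $\mu\ne\nu_t$ with $g_\mu(u)=g_{\nu_t}(u)$. For a fixed itinerary, a fixed set $Z$ of positions consists of coincidences with probability at most $N^{-|Z|/2}$. Indeed, the corresponding equations involve at least $|Z|$ distinct random variables. A connected group of equations on $z$ variables holds with probability at most $N^{-z}$ if it involves a constant. Otherwise $z\ge2$, and it holds with probability $N^{-(z-1)}\le N^{-z/2}$.

Call the client *bad* if some itinerary has at least $mb/8$ coincidences, or some block has fewer than $b/2$ fresh positions. The first event has probability at most

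$$m^{m^2/32}\,2^{mb}\,N^{-mb/16}.\tag{11}$$

This is at most $2^{m^2}m^{-m^2/32}$, which tends to zero. The positions of one block are fresh independently, each with probability at least $1-m/N=3/4$. By Hoeffding's inequality, the second event has probability at most $me^{-b/8}$, which also tends to zero. So for large $k$, the expected fraction of bad clients is at most $1/10$. For fixed $k$, whether a client is bad depends on a bounded number of code values. The method of conditional expectations therefore finds, in polynomial time, codes for which at most $1/10$ of the clients are bad.

Consider a client that is not bad, and a path for it of cost at most $\varepsilon m^2$. No distance on this path is truncated, so the path follows a walk of at most $\ell$ edges in $\hat G$. Map each fresh position to the vertex of $G$ where it is served, and each other position to the image of its predecessor. This is an itinerary, and every fresh position of a missed block is a coincidence of it. Missing $m/4$ blocks would thus produce at least $mb/8$ coincidences. ■

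**Theorem 8** *There is a constant $c_0>0$ such that, for every sufficiently large $k$, the $k$-level problem with client-specific routes is $\mathcal{NP}$-hard to approximate*

*(a) within $c_0\sqrt k$, even if every route is a permutation of all $k$ levels;*

*(b) within $c_0\sqrt{k/\log k}$, even if every route is a subsequence of one common order.*

*In each case, there are also instances of the stated kind whose optimum exceeds $z_{LP}$ by the stated factor.*

*Proof:* For (a), use the instance above with the codes of Lemma 7. Suppose first that $H$ is satisfied by the labels $a_v$. Open the free facilities and all facilities at the points $(t,v,a_v)$, at cost $mJ$. A client visits the satellites of its hub at cost at most $2N$, reaches $(1,v_1,a_{v_1})$ at cost $m$, and follows its walk at cost $m-1$. This is at most $10m$, so the optimum is at most $11mJ$.

Now let $H$ be $m$-resistant, and let $\eta=\varepsilon/100$. We show that the optimum exceeds $\eta m^2J$. Suppose that some solution costs at most this much. It opens at most $\eta m^2b|W|\le\eta m^4|W|$ facilities at points. Let $\Lambda_v$ be the set of labels $a$ such that some point $(t,v,a)$ has an open facility. Call $v$ *heavy* if $|\Lambda_v|>m^4$. At most a fraction $\eta$ of the vertices are heavy, and we replace their lists by empty ones. Call an edge of $H$ *cheap* if it is close or has a heavy endpoint. Since $H$ is regular, the fraction of cheap edges is at most $1/50+2\eta\le1/25$.

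Each edge of a uniformly random walk in $H$ is uniform. By Markov's inequality, at most $4/25$ of the clients have $m/4$ or more cheap edges on their walk. At most $1/100$ of the clients pay more than $\varepsilon m^2$, and at most $1/10$ lack the property in Lemma 7. Take a client in none of these three groups.

For each block $t$ that its path does not miss, choose a position of that block served at a point of $\nu_t$. The path visits the chosen points in increasing order of $t$. There are more than $m-1-m/2-m/4=m/4-1$ indices $t<m$ such that neither block $t$ nor block $t+1$ is missed, and the edge $v_tv_{t+1}$ is not cheap. For such $t$, the two chosen points are at distance greater than $m$. Indeed, a connection of length at most $m$ cannot pass through a hub, so it would project to a walk of at most $m$ edges in $\hat H$ and make the edge close. Hence the client pays more than $m(m/4-1)>\varepsilon m^2$, a contradiction.

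The two cases differ by a factor of $\eta m/11=\Omega(\sqrt k)$, so the hardness claim in (a) follows from Lemma 6(a).

For the duality gap, take $H$ from Lemma 6(b), with $L$ labels per vertex. We have just shown that the optimum exceeds $\eta m^2J$. Set $y_i=1$ for the free facilities and $y_i=1/L$ for the others. For each client, each label of $v_1$ determines a label of every $v_t$ through the bijections along the walk, and so determines a path of cost at most $10m$. Give each of these $L$ paths the value $1/L$. No facility at a point lies on two of them, so (3) holds. Thus $z_{LP}\le11mJ$.

For (b), we change the parameters to $N=2^{32}$ and $b=\lceil m\log_2m\rceil$, where $m$ is the largest integer with $mbN\le k$. Then $m=\Theta(\sqrt{k/\log k})$ and $b\le m^2$. The levels are now the triples $(t,u,x)\in[m]\times[b]\times[N]$ in lexicographic order, followed by the spare levels. We delete the satellites. Each point of a node $\nu=(t,v)$ holds facilities of the levels $(t,u,g_\nu(u))$, $u\in[b]$. Position $(t,u)$ of a client has level $(t,u,g_{\nu_t}(u))$, so all positions are fresh. The route consists of these $mb$ levels only, and is a subsequence of the common order.

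A position served away from $\nu_t$ is still a coincidence. The bound (11) is now $m^{m^2/32}2^{-mb}\le m^{m^2/32-m^2}$, which tends to zero, so Lemma 7 remains true. The rest of the proof is unchanged. It gives the factor $\eta m/11=\Omega(\sqrt{k/\log k})$, both for the hardness and for the duality gap. ■

## 5 Discussion

Theorems 5 and 8 show that the duality gap of the path relaxation is $\Theta(\sqrt k)$ for client-specific routes, compared with at most 3 for a common route. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has a guarantee of smaller order. We have not optimized the constants. They are large in both theorems, and for small $k$ the simple algorithm of Lemma 2 has the better guarantee.

When clients may only skip levels of a common order, a factor of $\sqrt{\log k}$ remains between our bounds. It reflects the fact that there are $2^k$ subsequences but $k!$ permutations with which to encode a walk in the constraint graph. We do not know which of the two bounds is the correct one.

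It would also be useful to know which restricted families of routes still admit a guarantee independent of $k$. A natural first case is that in which each route is an interval of the common order, so that goods may enter and leave the hierarchy at any level but never skip one.

## References

[1] K. Aardal, F. A. Chudak, and D. B. Shmoys. A 3-approximation algorithm for the $k$-level uncapacitated facility location problem. *Inform. Process. Lett.*, 72:161–167, 1999.

[2] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. In: *Proceedings of ICML*, 2018.

[3] S. Arora and B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.

[4] L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing*, 22:363–379, 2010.

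[5] J. Byrka, S. Li, and B. Rybicki. Improved approximation algorithm for $k$-level UFL with penalties, a simplistic view on randomizing the scaling parameter. arXiv:1310.2386, 2013.

[6] J. Byrka and B. Rybicki. Improved LP-rounding approximation algorithm for $k$-level uncapacitated facility location. In: *Proceedings of ICALP*, pages 157–169, 2012.

[7] J. Chuzhoy and J. Naor. The hardness of metric labeling. *SIAM J. Comput.*, 36:1376–1386, 2007.

[8] R. Cohen, L. Lewin-Eytan, J. Naor, and D. Raz. Near optimal placement of virtual network functions. In: *Proceedings of IEEE INFOCOM*, 2015.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45:634–652, 1998.

[10] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 31:228–248, 1999.

[11] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

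[12] R. Krishnaswamy and M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. In: *Proceedings of SODA*, pages 718–734, 2012.

[13] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57(5), 2010.

[14] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[15] R. Ravi and A. Sinha. Approximation algorithms for multicommodity facility location problems. *SIAM J. Discrete Math.*, 24:538–551, 2010.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.

[17] D. B. Shmoys, C. Swamy, and R. Levi. Facility location with service installation costs. In: *Proceedings of SODA*, 2004.

[18] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In: *Proceedings of STOC*, pages 265–274, 1997.

[19] A. Tomassilli, F. Giroire, N. Huin, and S. Pérennes. Provably efficient algorithms for placement of service function chains with ordering constraints. In: *Proceedings of IEEE INFOCOM*, 2018.
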